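# Stochastic comparisons of sampling designs without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratified sampling with proportional allocation never increases the variance of a Monte Carlo estimator of an integral, but it may increase the risk under other convex losses. Comparisons in the convex order have therefore been confined to special integrands, such as monotone or binary ones. We determine, up to absolute constants, how many additional observations make such assumptions unnecessary. If each stratum of probability $p$ receives at least $\max\{2,\,Np+C\sqrt{Np}\}$ observations, then the stratified estimator is smaller in the convex order than the mean of $N$ independent observations, for every integrable real function and every partition. Both the square root term and the minimum of two observations are necessary. For functions with values in $\mathbb R^d$ a similar comparison holds, and the minimum number of observations per stratum is of order $d$. The main tool is an inequality that bounds the gain from one more observation, under any convex loss, by a constant times the gain from the preceding $4d$.

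*AMS Subject Classification:* Primary 60E15. Secondary 62D05, 65C05.

*Keywords:* convex order, stratified sampling, deficiency, random sample size, Popoviciu's inequality.

## 1 Introduction

Suppose that the integral $I(f)=\mathbb E[f(U)]$ has to be estimated from a limited number of evaluations of $f$. One can evaluate $f$ at independent copies of $U$, or divide its domain into strata and sample from each of them. The usual argument for the second method is that, with proportional allocation, it cannot increase the variance, whatever $f$ is and however the strata are chosen.

This guarantee is tied to quadratic loss. Goldstein, Rinott, and Scarsini (2011, 2012) asked when one design is better than another for all convex losses, that is, in the convex order. They obtained such comparisons for monotone functions and suitably ordered strata, first under refinement of the partition and then under majorization of the allocation. Binary observations can be treated by results of Hoeffding (1956) and Karlin and Novikoff (1963). For general $f$, both papers of Goldstein et al. give counterexamples and retain only a comparison of variances.

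The difference between the two criteria matters in applications. For instance, Andrieu and Vihola (2016) show that the convex order of likelihood estimators orders the performance of pseudo-marginal Markov chain algorithms, and that the order of their variances does not.

Comparisons for arbitrary $f$ are known if the error may be multiplied by a constant. Pruss (1997) and Montgomery-Smith and Pruss (2001) prove inequalities of the form $\mathbb P(\|S\|\ge t)\le c\,\mathbb P(\|\tilde S\|\ge t/c)$, where $S$ is a sum of independent variables and $\tilde S$ is a sum of i.i.d. variables having their average law. Inequalities of this kind do not say which of two designs has the smaller risk.

In this paper we keep the convex order exact and measure the cost of arbitrary $f$ in observations. This is in the spirit of the deficiency of Hodges and Lehmann (1970), and of the theorem of Owen (1997) that a Latin hypercube sample of size $N$ has no larger variance than an independent sample of size $N-1$. We show that a stratum whose proportional share is $\lambda$ needs an excess of order $\sqrt\lambda$, and at least two observations in all. The condition involves neither $f$, nor the loss, nor the number of strata, and up to the value of one constant it is necessary as well as sufficient. With $m\ge2$ observations in each of $n$ equally likely strata, the worst-case relative cost of stratifying is thus of exact order $m^{-1/2}$, uniformly in $n$.

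The size of the excess suggests placing the independent sample inside the stratified one. This does not work. With positive probability all the independent points fall in one stratum, and the convex order is sensitive to events of arbitrarily small probability. Indeed the conclusion is false for functions with values in a space of large dimension, so a proof has to use the dimension. Ours does so through a regularity property of the risk of a sample mean as a function of the sample size.

Section 2 gives the definitions and the main theorems. Section 3 contains the proofs, along with results on means of samples of random size and on symmetric designs. Section 4 presents some exact computations.

## 2 Stratified designs

### 2.1 Definitions

Let $U$ be a random element of a measurable space $\mathfrak U$. Let $\mathscr A=(A_1,\dots,A_n)$ be a measurable partition of $\mathfrak U$ with $p_i:=\mathbb P(U\in A_i)>0$. A function $f:\mathfrak U\to\mathbb R^d$ is called integrable if $\mathbb E\|f(U)\|<\infty$. Its values may be observed with additive errors. These are i.i.d., integrable, of mean zero, and independent of the sampled points.

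**Definition 2.1.** The *simple estimator* of size $N$ is
$$W_N=\frac1N\sum_{l=1}^N\bigl(f(U_l)+\varepsilon_l\bigr),$$
where the $U_l$ are independent copies of $U$. For a vector $\boldsymbol m=(m_1,\dots,m_n)$ of positive integers, the *stratified estimator* is
$$T_{\boldsymbol m}=\sum_{i=1}^n\frac{p_i}{m_i}\sum_{l=1}^{m_i}\bigl(f(V_{il})+\varepsilon_{il}\bigr),$$
where the $V_{il}$ are independent and $V_{il}$ has the law of $U$ given $U\in A_i$.

Both estimators are unbiased for $I(f)$. For integrable random vectors we write $X\le_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$. This order is preserved under scaling, mixing, and addition of independent vectors; see Shaked and Shanthikumar (2007).

### 2.2 Main result

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following statements hold for every $U$, $\mathscr A$, $N$ and $\boldsymbol m$.*

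*(a) If*
$$m_i\ge\max\bigl\{2,\ Np_i+C\sqrt{Np_i}\bigr\},\qquad i=1,\dots,n,\tag{2.1}$$
*then $T_{\boldsymbol m}\le_{\rm cx}W_N$ for every integrable $f:\mathfrak U\to\mathbb R$.*

*(b) Let the law of $U$ be nonatomic, let $N\ge2$, and let the errors be zero. Suppose that $\mathbb E|T_{\boldsymbol m}-I(f)|\le\mathbb E|W_N-I(f)|$ for every real $f$ taking at most three values. Then*
$$m_i\ge\max\bigl\{2,\ Np_i+c\sqrt{Np_i}\bigr\}\qquad\text{whenever }p_i\le1/2 .$$

For equally likely strata, let $N^*(n,m)$ be the largest $N$ such that $T_{(m,\dots,m)}\le_{\rm cx}W_N$ for all integrable real $f$ observed without error. It is the number of independent observations that the $nm$ stratified ones are guaranteed to be worth.

**Corollary 2.3.** *Let the law of $U$ be nonatomic, $n\ge2$, and $p_i=1/n$. Then $N^*(n,1)=1$. For $m\ge2$,*
$$1+\frac{c'}{\sqrt m}\le\frac{nm}{N^*(n,m)}\le1+\frac{C'}{\sqrt m},$$
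*where $c',C'>0$ are absolute constants.*

Thus a design with one observation per stratum is guaranteed to be worth only one independent observation. Two per stratum are worth a fixed fraction of their number, and the fraction tends to one as $m$ grows.

Theorem 2.2 also compares a stratified design with its refinements. Suppose that a stratum $B$ with $k$ observations is divided into sets $A$. Applying part (a) within $B$ shows that the estimator decreases in the convex order if each $A$ receives at least $\max\{2,\lambda_A+C\sqrt{\lambda_A}\}$ observations, where $\lambda_A=k\,\mathbb P(U\in A\mid U\in B)$.

Since (2.1) does not involve $f$, one allocation serves a whole family of integrands, such as the likelihoods of a latent variable model. By Andrieu and Vihola (2016, Theorem 10), replacing $W_N$ by $T_{\boldsymbol m}$ in a pseudo-marginal algorithm then cannot lower the mean acceptance probability, nor raise the asymptotic variance of a square integrable function of the parameter.

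### 2.3 Integrals of vector valued functions

When several integrals are estimated from the same sample, the loss may be any convex function of the vector of errors.

**Theorem 2.4.** *(a) There is an absolute constant $C$ such that, if*
$$m_i\ge Np_i+C\bigl(\sqrt{dNp_i}+d\bigr),\qquad i=1,\dots,n,$$
*then $T_{\boldsymbol m}\le_{\rm cx}W_N$ for every integrable $f:\mathfrak U\to\mathbb R^d$.*

*(b) Let the law of $U$ be nonatomic and let the errors be zero. If $T_{\boldsymbol m}\le_{\rm cx}W_N$ for every bounded $f:\mathfrak U\to\mathbb R^d$, then $m_i\ge\min\{N,d/2\}$ for all $i$.*

Consider again $m$ observations in each of $n$ equally likely strata. If $m<d/2$, they are guaranteed to be worth at most $m$ independent observations, however large $n$ is. If $m/d$ is large, they are worth almost $nm$.

We do not claim that the factor $\sqrt d$ in the square root term is optimal. The constants $C$ given by our proofs are large, and we have not tried to reduce them.

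## 3 Proofs and additional results

Every convex function on $\mathbb R^d$ is an increasing limit of Lipschitz convex functions. We therefore take $\varphi$ to be convex and Lipschitz throughout, so that all risks are finite.

For i.i.d. integrable vectors $X_1,X_2,\dots$ in $\mathbb R^d$, let $\bar X_k$ be the mean of the first $k$, and put
$$h(k)=\mathbb E\varphi(\bar X_k).$$
Conditioning on $\bar X_k$ shows that
$$\bar X_k\le_{\rm cx}\sum_{l=1}^kw_lX_l\qquad\text{whenever }\sum_{l=1}^k w_l=1.\tag{3.1}$$
In particular $h$ is nonincreasing.

The sequence $h$ need not be convex. Our first lemma shows that its decrements nevertheless cannot grow abruptly. The last step of the proof uses the standard trace bound for the rank of a perturbed identity matrix; see, e.g., Alon (2009).

**Lemma 3.1.** *For every $k\ge8d$,*
$$h(k-1)-h(k)\le40\,\bigl[h(k-1-4d)-h(k-1)\bigr].$$

*Proof.* Fix $x_1,\dots,x_k\in\mathbb R^d$. For a proper subset $D$ of $\{1,\dots,k\}$, let $z_D$ be the mean of the $x_l$ with $l\notin D$. Let $H_r$ be the average of $\varphi(z_D)$ over the sets of size $r$. The average of $z_D$ over the supersets of $D_0$ of a given size is $z_{D_0}$, so $H_r$ is nondecreasing in $r$. Put
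$$a=H_1-H_0,\qquad g=H_{4d+1}-H_1.$$
We prove that $a\le40g$. The lemma follows by substituting $X_l$ for $x_l$, since $H_r$ then has expectation $h(k-r)$. We may assume $a>0$. For the rest of the proof the $x_l$ are fixed, and expectations refer to random indices.

Let $\ell_i$ be an affine function with $\ell_i\le\varphi$ and $\ell_i(z_{\{i\}})=\varphi(z_{\{i\}})$. Take $2\le r\le4d+1$, a uniform random set $D$ of size $r$, and two distinct uniform random elements $i,j$ of $D$. The variable $\varphi(z_D)-\ell_i(z_D)$ is nonnegative. Its mean is $H_r-H_1\le g$, because $\mathbb E[z_D\mid i]=z_{\{i\}}$. The same holds for $j$, so $\mathbb E|\ell_i(z_D)-\ell_j(z_D)|\le2g$. Hence
$$\mathbb E\Bigl|\sum_{l\notin D}(\ell_i-\ell_j)(x_l)\Bigr|\le2kg.\tag{3.2}$$

Write
$$b_{il}=\ell_i(x_l),\qquad s_i=\sum_{l\ne i}b_{il}=(k-1)\varphi(z_{\{i\}}),\qquad\alpha_{ij}=(s_i-b_{ij})-(s_j-b_{ji}).$$
The sum in (3.2) equals $\alpha_{ij}$ when $D=\{i,j\}$, and it equals $\alpha_{ij}-(b_{il}-b_{jl})$ when $D=\{i,j,l\}$. So, for uniform random distinct $i,j,l$,
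$$\mathbb E|\alpha_{ij}|\le2kg,\qquad\mathbb E|b_{il}-b_{jl}|\le4kg.$$
The symmetric array $t_{ij}=s_i+s_j+b_{ij}+b_{ji}$, $i\ne j$, has mean $2kH_1$ and satisfies
$$t_{il}-t_{jl}=\alpha_{ij}+(b_{il}-b_{jl})+(b_{ij}-b_{lj})+(b_{li}-b_{ji}).$$
Therefore $\mathbb E|t_{il}-t_{jl}|\le14kg$.

Take two independent uniform pairs and condition on the size of their intersection. One passes from the first to the second by at most two exchanges of a single index, each distributed as $\{i,l\}\to\{j,l\}$. By Jensen's inequality $\mathbb E|t_{ij}-2kH_1|\le28kg$, and so
$$\mathbb E(2kH_1-t_{ij})_+\le14kg.$$
Since $s_i+b_{ii}=k\ell_i(z_\emptyset)\le kH_0$, we have
$$q_{ij}:=b_{ij}+b_{ji}-b_{ii}-b_{jj}\ \ge\ t_{ij}-2kH_0=2ka-(2kH_1-t_{ij}).$$
Markov's inequality now gives
$$\mathbb P(q_{ij}<ka)\le14g/a.\tag{3.3}$$

Next choose $8d$ distinct indices $i_1,j_1,\dots,i_{4d},j_{4d}$ uniformly at random, and form the $4d\times4d$ matrix
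$$Q_{uv}=(\ell_{i_u}-\ell_{j_u})(x_{j_v})-(\ell_{i_u}-\ell_{j_u})(x_{i_v})=\langle\nabla\ell_{i_u}-\nabla\ell_{j_u},\,x_{j_v}-x_{i_v}\rangle.$$
Its rank is at most $d$, and $Q_{uu}=q_{i_uj_u}$.

Fix $u$ and take independent symmetric signs $\eta_v$, $v\ne u$. Let $D$ consist of $i_u$, $j_u$, the $i_v$ with $\eta_v=1$, and the $j_v$ with $\eta_v=-1$. Define $D'$ in the same way with the signs reversed. Both sets have size $4d+1$, and (3.2) applies to each with $(i,j)=(i_u,j_u)$. The difference of the two sums is $\sum_{v\ne u}\eta_vQ_{uv}$, whose mean absolute value is thus at most $4kg$. Khintchine's inequality, with the constant of Szarek (1976), states that $(\sum y_v^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\eta_vy_v|$ for all real $y_v$. Since $4\sqrt2<6$, it yields
$$\mathbb P\Bigl(\Bigl(\sum_{v\ne u}Q_{uv}^2\Bigr)^{1/2}>ka\Bigr)\le6g/a.\tag{3.4}$$

Call $u$ good if $Q_{uu}\ge ka\ge(\sum_{v\ne u}Q_{uv}^2)^{1/2}$, and let $\nu$ be the number of good indices. The matrix $(Q_{uv}/Q_{uu})$, with $u$ and $v$ good, has trace $\nu$ and rank at most $d$. The squares of its entries sum to at most $2\nu$. The squared trace of a real matrix is at most its rank times the sum of its squared entries. Hence $\nu^2\le2d\nu$, that is, $\nu\le2d$.

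So at least half of the $4d$ indices are always bad. Taking expectations and using (3.3) and (3.4), we get $1/2\le20g/a$. $\square$

**Lemma 3.2.** *Let $j$ be a positive integer and let $k\ge4dj$ be a multiple of $j$. Then for $t=0,1,2,\dots$,*
$$h(k)-h\bigl(k+(4d+t)j\bigr)\le41^t\,\bigl[h(k)-h(k+4dj)\bigr].$$

*Proof.* Call the left side $\Delta_t$. Apply Lemma 3.1 to the means of consecutive blocks of $j$ observations, with $k/j+4d+t+1$ in place of $k$. This gives
$$\Delta_{t+1}-\Delta_t\le40\bigl[h(k+tj)-h(k+(4d+t)j)\bigr]\le40\Delta_t.\qquad\square$$

The next proposition compares a sample of fixed size with one of random size. Part (a) is a consequence of the inequality of Popoviciu (1965), and we include its short proof.

**Proposition 3.3.** *Let $J$ be a positive integer valued random variable, independent of $X_1,X_2,\dots$.*

*(a) If $d=1$ and $\mathbb EJ\le2$, then $\bar X_2\le_{\rm cx}\bar X_J$.*

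*(b) If $m\ge\frac j4\log\mathbb Ee^{4J/j}+9dj$ for some positive integer $j$, then $\bar X_m\le_{\rm cx}\bar X_J$.*

*Proof.* (a) The means are equal, so it suffices to consider $\varphi(x)=|x-t|$. After a translation we may take $t=0$. For real $x_1,\dots,x_k$,
$$\sum_i|x_i|-\Bigl|\sum_ix_i\Bigr|=2\min\Bigl\{\sum_ix_i^+,\sum_ix_i^-\Bigr\}\le2\sum_{i,l}\min\{x_i^+,x_l^-\}=\sum_{i<l}\bigl(|x_i|+|x_l|-|x_i+x_l|\bigr).$$
Taking expectations gives $h(1)-h(k)\le(k-1)[h(1)-h(2)]$. Hence $\mathbb Eh(J)\ge h(2)$.

(b) Put $\kappa=\frac j4\log\mathbb Ee^{4J/j}$. Let $k$ be the least multiple of $j$ with $k\ge\kappa+4dj$, and let $\tau=\lceil(J-k)_+/j\rceil$. When $\tau\ge1$ we have $\tau\le(J-\kappa)/j$. As $41<e^4$, it follows that $\mathbb E[41^\tau;\tau\ge1]\le1$. When $\tau=0$ we have $h(J)\ge h(k)$. Lemma 3.2 therefore gives
$$h(k)-\mathbb Eh(J)\le h(k)-h(k+4dj).$$
Finally, $k+4dj\le m$. $\square$

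From now on $\mu_i$ is the law of $f(V_{i1})+\varepsilon_{i1}$. Let $X_{il}$ be independent with $X_{il}\sim\mu_i$, and let $\bar X_{i,k}$ be the mean of $X_{i1},\dots,X_{ik}$. For a random vector $\boldsymbol K$ of nonnegative integers with sum $N$, independent of the $X_{il}$, put
$$W_{\boldsymbol K}=\frac1N\sum_{i=1}^n\sum_{l=1}^{K_i}X_{il}.$$
If $\boldsymbol K$ is multinomial with probabilities $p_i$, then $W_{\boldsymbol K}$ has the law of $W_N$. Also $T_{\boldsymbol m}$ has the law of $\sum_ip_i\bar X_{i,m_i}$. The next two lemmas hold for arbitrary integrable laws $\mu_i$ on $\mathbb R^d$, with $W_N$ the mean of $N$ independent draws from $\sum_ip_i\mu_i$.

Suppose that $\boldsymbol J$ is a random vector of positive integers such that $(\boldsymbol K,\boldsymbol J)$ is independent of the $X_{il}$, $K_i\le J_i$, and $\mathbb E[K_i\mid\boldsymbol J]=Np_i$. Then
$$\sum_ip_i\bar X_{i,J_i}\ \le_{\rm cx}\ \sum_i\frac{K_i}N\bar X_{i,J_i}\ \le_{\rm cx}\ W_{\boldsymbol K}.\tag{3.5}$$
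The first relation is Jensen's inequality given $\boldsymbol J$ and the $X_{il}$. The second is (3.1) given $(\boldsymbol K,\boldsymbol J)$.

This already gives a counterpart, for arbitrary $f$, of the optimality of equal allocation among symmetric designs, which Goldstein et al. (2012) proved for monotone $f$.

**Corollary 3.4.** *Let $p_i=1/n$, let $\boldsymbol K$ be exchangeable, and let $J=\max_iK_i$. Suppose that $m$ satisfies the condition of Proposition 3.3(b), or that $d=1$, $m=2$ and $\mathbb EJ\le2$. Then $T_{(m,\dots,m)}\le_{\rm cx}W_{\boldsymbol K}$ for every integrable $f$.*

*Proof.* By exchangeability $\mathbb E[K_i\mid J]=N/n$, so (3.5) holds with $J_i=J$. Apply Proposition 3.3 to the i.i.d. vectors $n^{-1}\sum_iX_{il}$, $l\ge1$. $\square$

For multinomial $\boldsymbol K$ the maximum grows with the number of strata, so this corollary does not give Theorem 2.2. We shall instead divide the domain in two repeatedly. In place of exchangeability we use a random rotation, as in systematic sampling.

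**Lemma 3.5.** *Let $\omega_1,\dots,\omega_N$ be independent uniform points on the circle $\mathbb R/\mathbb Z$, independent of the $X_{il}$. Let $J_i$ be the largest number of these points in a half-open arc of length $p_i$. Then $\sum_ip_i\bar X_{i,J_i}\le_{\rm cx}W_N$.*

*Proof.* Divide the circle into half-open arcs of lengths $p_1,\dots,p_n$. Rotate all the points by one independent uniform angle, and let $K_i$ count the rotated points in the $i$th arc. Then $\boldsymbol K$ is multinomial, $K_i\le J_i$, and $\mathbb E[K_i\mid\omega_1,\dots,\omega_N]=Np_i$. Now use (3.5). $\square$

**Lemma 3.6.** *Let $n=2$. There are positive integers $m_i\le Np_i+26\sqrt{dN}$, $i=1,2$, such that*
$$p_1\bar X_{1,m_1}+p_2\bar X_{2,m_2}\le_{\rm cx}W_N.$$

*Proof.* Take $J_1,J_2$ from Lemma 3.5. If $N<d$, then $m_1=m_2=N$ will do, since $J_i\le N$.

Otherwise put $j=\lceil\sqrt{N/d}\rceil$, so that $dj^2\ge N$ and $dj\le2\sqrt{dN}$. Let $k_i$ be the least multiple of $j$ with $k_i\ge Np_i+8dj$. Set
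$$m_i=k_i+4dj\le Np_i+13dj\le Np_i+26\sqrt{dN}.$$
Define
$$G(r,s)=\mathbb E\varphi(p_1\bar X_{1,r}+p_2\bar X_{2,s}),\qquad\Delta=G(k_1,k_2)-G(m_1,m_2).$$
With either argument fixed, $G$ is a function of the same form as $h$. So it is nonincreasing in each argument, and Lemma 3.2 applies to each. Using the lemma in the first argument,
$$G(k_1,k_2)-G(m_1+tj,m_2)\le\bigl[G(k_1,k_2)-G(k_1,m_2)\bigr]+41^t\bigl[G(k_1,m_2)-G(m_1,m_2)\bigr]\le41^t\Delta.$$
The same step in the second argument, passing through $G(m_1+tj,k_2)$, gives
$$G(k_1,k_2)-G(m_1+tj,m_2+tj)\le41^{2t}\Delta.\tag{3.6}$$

Let $F_N$ be the empirical distribution function of the $\omega_l$, viewed as points of $[0,1)$. Put $R=2N\sup_{0\le x\le1}|F_N(x)-x|$. Then $J_i\le Np_i+R$. The Dvoretzky–Kiefer–Wolfowitz inequality, in the form of Massart (1990), states that $\mathbb P(R>y)\le2e^{-y^2/(2N)}$ for $y>0$.

Put $\tau=\lceil(R-8dj)_+/j\rceil$. Then $J_i\le k_i+\tau j$, and for integers $t\ge1$,
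$$\mathbb P(\tau\ge t)\le2\exp\Bigl(-\frac{(8d+t-1)^2}{2d}\Bigr)\le2e^{-32-8(t-1)}.$$
Since $41^2<0.6\,e^8$, this implies $\mathbb E[41^{2\tau};\tau\ge1]\le1$. On $\{\tau=0\}$ we have $G(J_1,J_2)\ge G(k_1,k_2)$. By Lemma 3.5 and (3.6),
$$\mathbb E\varphi(W_N)\ge\mathbb EG(J_1,J_2)\ge G(k_1,k_2)-\Delta\,\mathbb E[41^{2\tau};\tau\ge1]\ge G(m_1,m_2).\qquad\square$$

*Proof of Theorem 2.4(a).* The case $n=1$ follows from (3.1), so let $n\ge2$. Divide $[0,1)$ into consecutive intervals $B_1,\dots,B_n$ of lengths $p_1,\dots,p_n$. All intervals are closed on the left and open on the right.

For an interval $S\subset[0,1)$, let $Y(S,k)$ be $|S|$ times the mean of $k$ independent draws from the law
$$\sum_i\frac{|S\cap B_i|}{|S|}\,\mu_i .$$
Thus $W_N$ has the law of $Y([0,1),N)$. Call $S$ *pure* if it lies in one $B_i$, and *mixed* otherwise. Put
$$\gamma=250,\qquad L=2\gamma^2,\qquad F(x)=x+\gamma\sqrt{dx}.$$

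Starting from $[0,1)$, cut in two every mixed interval $S$ with $N|S|\ge\gamma^2d$. If an endpoint of some $B_i$ lies in the closed middle third of $S$, cut at such an endpoint. Otherwise cut at the midpoint. The process ends after finitely many cuts, and we call the remaining intervals *terminal*.

We attach to each interval $S$ of the construction a sample size $k_S\le F(N|S|)$, beginning with $k_{[0,1)}=N$. Suppose that $S$ is cut into $S'$ and $S''$. Write $x=N|S|$ and $r=|S'|/|S|\in[1/3,2/3]$. Since $x\ge\gamma^2d$, we have $k_S\le2x$. Lemma 3.6 provides $k_{S'}$ and $k_{S''}$ such that, with independent summands,
$$Y(S',k_{S'})+Y(S'',k_{S''})\le_{\rm cx}Y(S,k_S),$$
and
$$k_{S'}\le rF(x)+26\sqrt{2dx}\le F(rx).$$
The last inequality holds because $\gamma(\sqrt r-r)\ge250\cdot0.149>26\sqrt2$. The same argument applies to $S''$. By induction,
$$\sum_{S\text{ terminal}}Y(S,k_S)\le_{\rm cx}W_N,\tag{3.7}$$
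again with independent summands.

A mixed terminal interval has $k_S\le F(\gamma^2d)=Ld$. Apply Lemma 3.5 within such an interval and use $J_i\le k_S$. This gives
$$\sum_i|S\cap B_i|\,\bar X_{i,Ld}\le_{\rm cx}Y(S,k_S).\tag{3.8}$$
Substitute independent copies of the left sides of (3.8) into (3.7). The result is a weighted sum of independent draws from the laws $\mu_i$, in which the draws from $\mu_i$ have total weight $p_i$. Let $m_i'$ be the number of draws from $\mu_i$ with positive weight. By (3.1), $T_{\boldsymbol m}\le_{\rm cx}W_N$ as soon as $m_i\ge m_i'$ for all $i$.

It remains to bound $m_i'$. A mixed interval that meets $B_i$ has an endpoint of $B_i$ in its interior. Hence at most two mixed terminal intervals meet $B_i$.

A pure terminal interval $S\subset B_i$ has a mixed parent of length at most $3p_i$, and it is the only child of that parent contained in $B_i$. The parents having a given endpoint of $B_i$ in their interior are nested, each at most $2/3$ as long as the one before. Each child is also at most $2/3$ as long as its parent. Summing over the pure terminal intervals in $B_i$, we obtain
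$$\sum_S\sqrt{|S|}\le2\sum_{t\ge0}\sqrt{2p_i(2/3)^t}\le16\sqrt{p_i}.$$
Consequently
$$m_i'\le Np_i+16\gamma\sqrt{dNp_i}+2Ld.\tag{3.9}$$
This proves the result. $\square$

*Proof of Theorem 2.2(a).* Again let $n\ge2$, and use the preceding construction with $d=1$. Put $\delta=L^{-3}$ and call stratum $i$ *small* if $Np_i\le\delta$. For the other strata, (3.9) gives $m_i'\le Np_i+C\sqrt{Np_i}$ with $C=16\gamma+2L\delta^{-1/2}$. We show that two observations suffice for each small stratum.

If a cut falls in the interior of $B_i$, then $B_i$ contains the middle third of the interval being cut, and so $Np_i\ge\gamma^2/3$. A small $B_i$ is therefore contained in a single terminal interval $S$. Every terminal interval has $N|S|\ge1$. Hence $p_i/|S|\le\delta$, and $S$ is mixed.

Apply Lemma 3.5 within this $S$, with $k_S\le L$ points on the circle. Let $J=1$ if all distances between these points exceed $\delta$, and let $J=L$ otherwise. Then $\mathbb P(J=L)\le L^2\delta=1/L$, so $\mathbb EJ\le2$. We have $J_i\le J$ for all small strata in $S$, and $J_i\le L$ for the others. Thus
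$$\sum_{i\text{ small}}|S\cap B_i|\,\bar X_{i,J}+\sum_{i\text{ not small}}|S\cap B_i|\,\bar X_{i,L}\le_{\rm cx}Y(S,k_S).$$
The two sums are independent. The first is the mean of $J$ i.i.d. real variables, so by Proposition 3.3(a) we may replace $J$ by $2$. Using the resulting relation in place of (3.8) gives $m_i'=2$ for every small stratum, and leaves (3.9) valid for the others. $\square$

*Proof of Theorem 2.2(b).* Fix $i$ with $p=p_i\le1/2$, and write $m=m_i$. For $0<\theta<1$ choose $A'\subset A_i$ with $\mathbb P(U\in A')=\theta p$. Let $f=1_{A'}-\theta1_{A_i}$, so that $I(f)=0$.

Let $S_k$ be binomial with parameters $k,\theta$, and put $\beta(k)=\max_y\mathbb P(S_k=y)$. We have
$$\mathbb E[(S_k-k\theta)1_{\{S_k>y\}}]=k\theta(1-\theta)\,\mathbb P(S_{k-1}=y).$$
Maximizing over integers $y$ gives de Moivre's formula $\mathbb E|S_k-k\theta|=2k\theta(1-\theta)\beta(k-1)$; see Diaconis and Zabell (1991). Conditioning on the number of points $U_l$ in $A_i$, we find
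$$\mathbb E|T_{\boldsymbol m}|=2p\theta(1-\theta)\beta(m-1),\qquad\mathbb E|W_N|=2p\theta(1-\theta)\,\mathbb E\beta(K),\tag{3.10}$$
where $K$ is binomial with parameters $N-1,p$. The hypothesis therefore implies
$$\beta(m-1)\le\mathbb E\beta(K)\qquad\text{for all }\theta\in(0,1).\tag{3.11}$$
For small $\theta$ we have $\beta(k)=(1-\theta)^k$ for all $k\le\max\{m,N\}$. Comparing first order terms as $\theta\downarrow0$ gives
$$m-1\ge(N-1)p.\tag{3.12}$$
In particular $m\ge2$ and $m\ge Np+1/2$.

Suppose that no constant $c$ has the stated property. Then there is a sequence of triples $(N,p,m)$ satisfying (3.11) along which $(m-Np)/\sqrt{Np}\to0$. Since $m-Np\ge1/2$, we have $Np\to\infty$. Put $k_0=m-1$ and $Z=(K-k_0)/\sqrt{k_0}$. The second moments of $Z$ are bounded. Along a subsequence, $Z$ converges in law to a centered normal variable $Z_\infty$ with variance in $[1/2,1]$. Choose
$$\theta=\frac{\lfloor\sqrt{k_0}\rfloor+1/2}{k_0}.$$
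Then $\theta\sqrt{k_0}\to1$ and $\{k_0\theta\}=1/2$, where braces denote the fractional part.

The integer $y=\lfloor k\theta\rfloor$ is a mode of $S_{k-1}$. A mode of $S_k$ is $y$ if $\{k\theta\}<1-\theta$, and $y+1$ otherwise. Also $\beta$ is nonincreasing, since convolution cannot increase the largest atom. Computing $\mathbb P(S_k=y)/\mathbb P(S_{k-1}=y)$ gives
$$1-\frac{\{k\theta\}}{k-\lfloor k\theta\rfloor}\le\frac{\beta(k)}{\beta(k-1)}\le1,\tag{3.13}$$
with equality on the left unless $\{k\theta\}\ge1-\theta$.

Fix $M>0$ and consider $|k-k_0|\le M\sqrt{k_0}$. The exceptional case occurs for a bounded number of these $k$, and for each of them the logarithm of the ratio is $O(1/k_0)$. For all the others, uniformly,
$$k_0\log\frac{\beta(k)}{\beta(k-1)}=-\bigl\{\tfrac12+(k-k_0)\theta\bigr\}+o(1).$$
Summation produces a Riemann sum of mesh $\theta$. Hence, uniformly in the same range,
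$$\sqrt{k_0}\Bigl(\frac{\beta(k)}{\beta(k_0)}-1\Bigr)=\psi\Bigl(\frac{k-k_0}{\sqrt{k_0}}\Bigr)+o(1),$$
where
$$\psi(z)=-\int_0^z\{\tfrac12+u\}\,du=-\frac z2-\frac{\operatorname{dist}(z,\mathbb Z)^2}2.$$
Thus $\Lambda=\sqrt{k_0}\,(\beta(K)/\beta(k_0)-1)$ converges in law to $\psi(Z_\infty)$.

The positive parts of $\Lambda$ are uniformly integrable. Indeed, $\Lambda\le0$ when $K\ge k_0$. When $k_0/2\le K<k_0$ and $k_0$ is large, (3.13) gives $\beta(K)/\beta(k_0)\le(1-4/k_0)^{-(k_0-K)}$, so $\Lambda$ is at most an absolute constant times $|Z|$. Finally, the event $K<k_0/2$ has probability exponentially small in $k_0$, and $\Lambda\le\sqrt{k_0}\,(k_0+1)$ because $\beta(k_0)\ge1/(k_0+1)$. It follows that
$$\limsup\mathbb E\Lambda\le\mathbb E\psi(Z_\infty)=-\tfrac12\,\mathbb E\bigl[\operatorname{dist}(Z_\infty,\mathbb Z)^2\bigr]<0.$$
This contradicts (3.11), which says that $\mathbb E\Lambda\ge0$. $\square$

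*Proof of Theorem 2.4(b).* Suppose that $m=m_i$ satisfies $m<N$ and $2m\le d-1$. Divide $A_i$ into $m+1$ sets of positive probability. Let $f=(1,t,\dots,t^{d-1})$ on the $t$th of these sets, and let $f=0$ outside $A_i$.

For $x=(x_0,\dots,x_{d-1})$, let $\rho(x)$ be the smallest eigenvalue of the matrix $(x_{r+s})_{r,s=0}^m$. The function $\rho$ is concave. An observation from the $t$th set contributes to this matrix a positive multiple of $v_tv_t^{\top}$, where $v_t=(1,t,\dots,t^m)^{\top}$.

The matrix of $T_{\boldsymbol m}$ is positive semidefinite of rank at most $m$, so $\rho(T_{\boldsymbol m})=0$. The matrix of $W_N$ is also positive semidefinite. It is nonsingular when all $m+1$ sets are sampled, which happens with positive probability. Hence $\mathbb E[-\rho(T_{\boldsymbol m})]>\mathbb E[-\rho(W_N)]$, and the convex order fails. $\square$

*Proof of Corollary 2.3.* Lemma 3.5 with $N=1$ and (3.1) show that $N^*\ge1$. Theorem 2.2(b) then gives $N^*(n,1)=1$.

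Let $m\ge2$. If $N^*\ge2$, then $\lambda=N^*/n$ satisfies $m\ge\lambda+c\sqrt\lambda$, so $m/\lambda\ge1+c/\sqrt m$. If $N^*=1$, the lower bound holds with any $c'\le1$.

For the upper bound, define $\lambda$ instead by $\lambda+C\sqrt\lambda=m$. Then $\lambda\ge m/(1+C)^2$, and Theorem 2.2(a) gives $N^*\ge\max\{1,\lfloor n\lambda\rfloor\}$. Therefore
$$\frac{nm}{N^*}\le\Bigl(1+\frac C{\sqrt\lambda}\Bigr)\Bigl(1+\frac2{n\lambda}\Bigr)\le1+\frac{C'}{\sqrt m}.\qquad\square$$

## 4 Numerical examples

Take two equally likely strata and no errors. As in Goldstein et al. (2011, Example 4.2), let $f$ equal $1$ and $-1$ on two halves of $A_1$, and $0$ on $A_2$. Then $I(f)=0$. The risk $\mathbb E|T_{(m,m)}|$ equals $\beta(m-1)/2$ with $\theta=1/2$. Since $NW_N+N$ is binomial with parameters $2N$ and $1/2$, we have $\mathbb E|W_N|=\binom{2N}{N}4^{-N}$. The values, rounded to four decimals, are as follows.

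| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\mathbb E\lvert T_{(m,m)}\rvert$ | 0.5000 | 0.2500 | 0.2500 | 0.1875 | 0.1875 |
| $\mathbb E\lvert W_{2m}\rvert$ | 0.3750 | 0.2734 | 0.2256 | 0.1964 | 0.1762 |
| $\mathbb E\lvert W_{2m-1}\rvert$ | 0.5000 | 0.3125 | 0.2461 | 0.2095 | 0.1855 |

Six stratified observations have a larger mean absolute error than five independent ones, although their variance is $1/12$ against $1/10$. The stratified risk decreases in steps, while the random allocation of the simple estimator averages over the steps. The proof of Theorem 2.2(b) stretches the period of this oscillation from $2$ to about $\sqrt m$, and Theorem 2.2(a) shows that no integrand and no convex loss can cost more in order of magnitude.

Inequality (3.12) gives $N^*(n,m)\le n(m-1)+1$. The table shows that this bound is not attained for $n=2$ and $m=3$, and Corollary 2.3 shows that it is not attained for any large $m$. We do not know whether $N^*(n,2)=n+1$.
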